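# Myopic optimality in the Bernoulli two-armed bandit for arbitrary conjugate families on the open unit square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be any prior distribution on the open unit square for the success probabilities $(\rho,\lambda)$ of two Bernoulli arms. Its conjugate family consists of the priors proportional to $\rho^{x_1}(1-\rho)^{x_2}\lambda^{x_3}(1-\lambda)^{x_4}\mu$ with nonnegative real exponents. For each fixed horizon $N\ge3$, we find all $\mu$ for which myopic play maximizes the expected number of successes at every member of this family. Apart from mass on the diagonal, $\mu$ must lie on one side of the diagonal, or lie on the line $\rho+\lambda=1$, or be a tilt of a symmetric measure on a curve $\rho^p(1-\rho)^{1-p}=\lambda^p(1-\lambda)^{1-p}$. The answer does not depend on $N$. For priors on the open square, this removes the two-point hypothesis from a theorem of Kelley.

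*Key words and phrases.* Two-armed bandit, myopic strategy, conjugate family, dependent arms, relative advantage.

## 1. Introduction

A total of $N$ trials is to be divided sequentially between two Bernoulli experiments, $\mathscr E_1$ and $\mathscr E_2$, whose success probabilities $(\rho,\lambda)$ have a joint prior distribution. The payoff is the expected number of successes. A myopic strategy always chooses an experiment with the larger posterior mean. Bradt, Johnson and Karlin [4] raised the question of its optimality, and Feldman [7] proved it optimal for priors on two points $(a,b)$ and $(b,a)$. Kelley [9] determined, for $N\ge3$, the pairs of points for which it is optimal whatever their weights. The points must lie on one side of the diagonal, or on the line $\rho+\lambda=1$, or be mirror images. He also observed that the first two conditions remain sufficient for general priors.

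Feldman's theorem has since been extended to many arms by Rodman [11] and to general utilities by Chen, Lin and Zhang [5]. Berry [3] and Banks and Sundaram [2] proved myopic optimality for independent arms of two common types, and Keener [8] solved the infinite-horizon problem with two states of nature. Beyond these models, Kim, Cha and Lee [10] examined several particular priors, and Banihashem, Hajiaghayi, Shin and Slivkins [1] gave broad conditions under which myopic play fails to learn. We know of no earlier necessary and sufficient condition for exact optimality of the expected payoff that allows an arbitrary support.

Such a condition is given here, for $N\ge 3$ and priors on the open unit square. Kelley's theorem concerns a family of priors, namely all weightings of two points. That family is generated from one prior by allowing the numbers of past successes and failures to be nonnegative real numbers, as Berry [3] does for independent arms. We ask Kelley's question for the family generated in this way by an arbitrary prior. No independence, symmetry, smoothness or finiteness of support is assumed. The answer is Theorem 5.2.

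Sufficiency follows readily from Feldman's theorem and Kelley's observation, so the contribution is necessity. As in [9], we begin with the relative advantage at a tie when two or three trials remain. For a general prior this gives identities among moments (Section 3). At suitable ties far out in the family, the identities force a certain moment to vanish exactly, unless the prior lies on $\rho+\lambda=1$ (Section 4). The vanishing propagates to enough moments to make the prior symmetric (Section 5).

## 2. The model and its conjugate family

Write $\bar u=1-u$, $u^+=\max(u,0)$ and $u^-=\min(u,0)$. Let $Q=(0,1)^2$, and put
$$v=\rho-\lambda,\qquad w=\rho+\lambda-1=\rho\lambda-\bar\rho\bar\lambda .$$
Given $(\rho,\lambda)$, all observations are independent. Let $\mu$ be a probability measure on $Q$. For $x\in\mathbb R^4$ define
$$L_x(\rho,\lambda)=\rho^{x_1}\bar\rho^{\,x_2}\lambda^{x_3}\bar\lambda^{x_4},\qquad \mu_x=L_x\mu .$$
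The *conjugate family* of $\mu$ consists of the normalizations of $\mu_x$ for $x\in[0,\infty)^4$. Let $e_1,\dots,e_4$ be the unit vectors. A success or failure on $\mathscr E_1$ moves the state $x$ to $x+e_1$ or $x+e_2$. A success or failure on $\mathscr E_2$ moves it to $x+e_3$ or $x+e_4$. Every outcome has positive probability.

Suppose that $n$ trials remain at state $x$. Let $D_n(x)$ be the relative advantage of beginning with $\mathscr E_1$ rather than $\mathscr E_2$, with optimal play afterwards, multiplied by $\mu_x(Q)$. Then
$$D_1(x)=\int v\,d\mu_x, \tag{2.1}$$
and for $n\ge2$,
$$D_n(x)=D_{n-1}(x+e_1)^++D_{n-1}(x+e_2)^++D_{n-1}(x+e_3)^-+D_{n-1}(x+e_4)^- . \tag{2.2}$$
This recursion holds for every prior. It is formula (2.10) of [9]; see also [3] and [6]. A strategy is optimal exactly when, with probability one, it uses $\mathscr E_1$ only where $D_n\ge0$ and $\mathscr E_2$ only where $D_n\le0$, with $n$ the number of trials remaining.

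A strategy is *myopic* if it uses $\mathscr E_1$ where $D_1>0$ and $\mathscr E_2$ where $D_1<0$. Ties may be broken in any way. We call $\mu$ **$N$-myopic** if, for every member of its conjugate family, some myopic strategy is optimal for $N$ trials.

If $\mu$ is supported by exactly two points of $Q$, its conjugate family consists of all priors giving both points positive weight. Indeed, on an arm that distinguishes the points, successes and failures move the odds in opposite directions. In this case, therefore, the definition expresses the property studied in [9].

By (2.1) and (2.2), mass on the diagonal $v=0$ affects none of the $D_n$. If there is any other mass, the diagonal mass may be deleted without changing which strategies are myopic or optimal. If $v\ge0$ almost surely, then all $D_n\ge0$, and either $D_1>0$ everywhere or all $D_n$ vanish. Every myopic strategy is then optimal. The same holds if $v\le0$ almost surely.

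From here through Theorem 5.1 we therefore assume that
$$N\ge3,\quad \mu\text{ is }N\text{-myopic},\quad \mu(v=0)=0,\quad \mu(v>0)>0,\quad\mu(v<0)>0. \tag{2.3}$$

## 3. Consequences of optimality at a tie

Let $\Omega=(N,\infty)^4$, and let $Z=\{x\in\Omega:D_1(x)=0\}$ be the set of ties in $\Omega$. For $x\in\Omega$ write
$$\langle f\rangle_x=\int fv\,d\mu_x,\qquad \delta(x)=\tfrac12\langle v\rangle_x>0,\qquad t(x)=\langle\rho\lambda\rangle_x .$$
Let $E_x$ denote expectation under the probability measure $P_x=v^2\mu_x/(2\delta(x))$. We omit $x$ when it is understood. Thus
$$D_1(x+y)=\langle L_y\rangle_x,\qquad \langle vf\rangle=2\delta\,Ef .$$

The functions $D_1(x)$ and $\langle w\rangle_x$ are smooth on $\Omega$ and may be differentiated under the integral sign. The derivatives of $D_1$ in the directions $e_1-e_3$ and $e_2-e_4$ are, respectively,
$$\langle\log(\rho/\lambda)\rangle>0\qquad\text{and}\qquad\langle\log(\bar\rho/\bar\lambda)\rangle<0 . \tag{3.1}$$
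In particular, $Z$ is a smooth hypersurface near each of its points.

**Lemma 3.1.** *Let $x\in\Omega$ and $n\le N$. Then $D_n(x)\ge0$ if $D_1(x)\ge0$, and $D_n(x)\le0$ if $D_1(x)\le0$.*

**Proof.** For any state $z$ with $z_2,z_4\ge1$,
$$D_1(z-e_2)-D_1(z-e_4)=\int v^2\,d\mu_{z-e_2-e_4}>0 .$$
Hence $D_1(z-e_2)>0$ or $D_1(z-e_4)<0$. From one of these two states, every myopic strategy moves to $z$ with positive probability.

Going back $N-n$ times in this way, we find an initial state from which every myopic strategy reaches $x$, with $n$ trials left, with positive probability. One of these strategies is optimal. This proves the assertion when $D_1(x)\ne0$. By (3.1), every point of $Z$ is a limit of points with $D_1>0$ and of points with $D_1<0$. Since $D_n$ is continuous, it vanishes on $Z$. □

**Theorem 3.2.** *Let $x\in Z$, and put $A=\langle\rho^2\rangle$ and $B=-\langle\lambda^2\rangle$. Then*
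$$\langle\rho\rangle=-\langle\lambda\rangle=\delta,\qquad\langle w\rangle=0,\qquad\langle\bar\rho\bar\lambda\rangle=t, \tag{3.2}$$
$$|t|<\delta/2,\qquad 0<A<2\delta,\qquad 0<B<2\delta . \tag{3.3}$$
*Moreover, at least one of the following holds:*
$$\text{(a) } t=0;\qquad\text{(b) }\langle w^2\rangle=t;\qquad\text{(c) }\langle\lambda w\rangle=0;\qquad\text{(d) }\langle\rho w\rangle=0 .$$

**Proof.** Since $\langle1\rangle=0$, Lemma 3.1 and (2.2) give
$$0=D_2(x)=|\langle\rho\rangle|-|\langle\lambda\rangle| .$$
Also $\langle\rho\rangle-\langle\lambda\rangle=2\delta>0$. This proves (3.2).

It follows that $D_1$ is positive at $x+e_1$ and $x+e_4$, and negative at $x+e_2$ and $x+e_3$. By Lemma 3.1 and (2.2),
$$0=D_3(x)=D_2(x+e_1)+D_2(x+e_3),$$
where
$$D_2(x+e_1)=A^++(\delta-A)^++t^-+(\delta-t)^-,$$
$$D_2(x+e_3)=t^++(-\delta-t)^++(-B)^-+(B-\delta)^- .$$
Let $\tau$ be the point of $[-\delta,\delta]$ nearest to $t$. Adding the last two lines gives
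$$\max(B,\delta,\delta-B)=\max(A,\delta,\delta-A)+\tau . \tag{3.4}$$
Since $A-t=2\delta E\rho$ and $B+t=2\delta E\lambda$, we also have
$$0<A-t<2\delta,\qquad 0<B+t<2\delta . \tag{3.5}$$
If $t=0$, the proof is complete.

Suppose $t>0$. Then $A>t$, so the right side of (3.4) equals $\max(A,\delta)+\min(t,\delta)$ and is at least $\delta+t$. Both $\delta$ and $\delta-B$ are less than $\delta+t$. The left side of (3.4) is therefore $B$, and
$$\delta+t\le B<2\delta-t .$$
Hence $t<\delta/2$ and $B=\max(A,\delta)+t$, which proves (3.3). If $B=A+t$, then $\langle(\rho+\lambda)^2\rangle=t$, which is (b) by (3.2). If $B=\delta+t$, then $\langle\lambda^2+\rho\lambda-\lambda\rangle=0$, which is (c).

Finally, (3.4) and (3.5) are unchanged when $(A,B,t)$ is replaced by $(B,A,-t)$. So for $t<0$ we obtain (3.3) and $A=\max(B,\delta)-t$. This gives (b) or (d). □

Two further relations follow because $\langle w\rangle$ vanishes on all of $Z$. To state them, define for $-1\le s\le1$
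$$k_s(\rho,\lambda)=\rho\int_0^1(\bar u+u\rho/\lambda)^{s-1}\,du .$$
This function is continuous on $[-1,1]\times Q$ and monotone in $s$, with $k_{-1}=\lambda$ and $k_1=\rho$. It therefore lies between $\rho$ and $\lambda$. Integration gives
$$\rho^{1+s}\lambda^{1-s}=\rho\lambda+sv\,k_s(\rho,\lambda),\qquad
\bar\lambda^{1+s}\bar\rho^{\,1-s}=\bar\rho\bar\lambda+sv\,k_s(\bar\lambda,\bar\rho). \tag{3.6}$$
Define also
$$\ell=\frac{\log\rho-\log\lambda}{\rho-\lambda},\qquad
\kappa=\frac{\log(\lambda\bar\lambda)-\log(\rho\bar\rho)}{\lambda\bar\lambda-\rho\bar\rho},$$
extended continuously to $Q$. By the mean value theorem, $\ell\ge1$ and $\kappa\ge4$, and both are at most $(\rho\bar\rho\lambda\bar\lambda)^{-1}$.

**Theorem 3.3.** *Let $x\in Z$. There are $s,s'\in(-1,1)$ such that, with $k=k_s(\rho,\lambda)$ and $k'=k_{s'}(\bar\lambda,\bar\rho)$,*
$$\langle w^2\rangle=t\,E[wh],\qquad\text{where } h=\frac{k}{Ek}-\frac{k'}{Ek'} . \tag{3.7}$$
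*Furthermore,*
$$4\,E[w^2]\le E[w\ell]\,E[w\kappa]. \tag{3.8}$$

**Proof.** As $s$ runs from $-1$ to $1$, the quantity $\langle\rho^{1+s}\lambda^{1-s}\rangle$ runs from $-B<0$ to $A>0$. Choose $s$ at which it vanishes. Then $x+(1+s)e_1+(1-s)e_3\in Z$, and (3.2) at that point gives $\langle w\rho^{1+s}\lambda^{1-s}\rangle_x=0$. By (3.6),
$$t+2\delta s\,Ek=0,\qquad\langle w\rho\lambda\rangle+2\delta s\,E[wk]=0 .$$
Consequently $\langle w\rho\lambda\rangle=t\,E[wk]/Ek$.

Similarly, $\langle\bar\lambda^{1+s'}\bar\rho^{\,1-s'}\rangle$ runs from $A-2\delta<0$ to $2\delta-B>0$. Since $\langle\bar\rho\bar\lambda\rangle=t$, the same argument gives $\langle w\bar\rho\bar\lambda\rangle=t\,E[wk']/Ek'$. Subtraction proves (3.7).

Because $\langle w\rangle_x$ vanishes on $Z$, its gradient there is a multiple of the gradient of $D_1$. Differentiate in the directions $e_1-e_3$ and $e_3+e_4-e_1-e_2$, using $\lambda\bar\lambda-\rho\bar\rho=vw$. The derivatives of $D_1$ are $2\delta E\ell$ and $2\delta E[w\kappa]$. Those of $\langle w\rangle_x$ are $2\delta E[w\ell]$ and $2\delta E[w^2\kappa]$. Thus
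$$E\ell\cdot E[w^2\kappa]=E[w\ell]\,E[w\kappa],$$
and (3.8) follows. □

## 4. Ties far out in the family

We now show that, unless $w=0$ almost surely, alternative (a) of Theorem 3.2 holds on a large part of $Z$.

Let $S$ be the support of $\mu$ in $Q$. Let $S_+$ and $S_-$ be the supports in $Q$ of its restrictions to $\{v>0\}$ and $\{v<0\}$, so that $S=S_+\cup S_-$. For $\theta=(\alpha,\beta)\in Q$ put $x(\theta)=(\alpha,\bar\alpha,\beta,\bar\beta)$, and let $K(\theta)$ be the set of points at which $L_{x(\theta)}$ attains its maximum over $S$. This set is nonempty and compact, because $L_{x(\theta)}$ tends to zero at the boundary of $Q$. If $\theta\in S$, then $K(\theta)=\{\theta\}$.

Put $r(x)=(x_1+x_2+x_3+x_4)/2$. A sequence of states $x^n$ has *direction* $\theta$ if $r(x^n)\to\infty$ and $x^n/r(x^n)\to x(\theta)$. A continuous function $f$ on $S$ is *tempered* if $|f|\le C(\rho\bar\rho\lambda\bar\lambda)^{-m}$ for some constants $C,m\ge0$. The first lemma is the usual Laplace estimate.

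**Lemma 4.1.** *Let $\eta$ be one of $\mu$, $|v|\mu$, $v^2\mu$. If $x^n$ has direction $\theta$, and $f$ is tempered and vanishes on $K(\theta)$, then*
$$\int|f|L_{x^n}\,d\eta\Big/\int L_{x^n}\,d\eta\longrightarrow0 .$$
*In particular, the normalized measures $L_{x^n}\eta$ give mass tending to one to every neighborhood of $K(\theta)$.*

**Proof.** By (2.3), each of the three measures has support $S$. Put $r_n=r(x^n)$ and $y^n=(x^n-(m,m,m,m))/r_n$. Both $L_{x^n/r_n}$ and $L_{y^n}$ converge uniformly on $Q$ to $L=L_{x(\theta)}$.

Fix $\varepsilon>0$ and let $F=\{q\in S:|f(q)|\ge\varepsilon\}$. This set is closed in $Q$ and misses $K(\theta)$. So there are positive numbers $b_1,b_2$ with
$$\sup_FL<b_1<b_2<\max_SL .$$
For large $n$ we have $|f|L_{x^n}\le C(L_{y^n})^{r_n}\le Cb_1^{r_n}$ on $F$. On the other hand, $L_{x^n}\ge b_2^{r_n}$ on a fixed neighborhood of a point of $K(\theta)$, and that neighborhood has positive $\eta$-measure. The upper limit of the ratio is therefore at most $\varepsilon$. For the last assertion, take $f$ to be the distance to $K(\theta)$. □

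Call $\theta$ *regular* if $K(\theta)$ is a single point, or if $K(\theta)$ has two points and $S_+\cap S_-=\varnothing$. Along a sequence $x^n$ we write $E_n$ and $P_n$ for $E_{x^n}$ and $P_{x^n}$.

**Lemma 4.2.** *Let $x^n\in Z$ have a regular direction $\theta$. Then one of the following holds.*

(A) *There is $q\in S$ such that $E_nf\to f(q)$ for every tempered $f$.*

(B) *$K(\theta)=\{q_+,q_-\}$, where $v(q_+)>0>v(q_-)$ and $w(q_+)=w(q_-)$.*

**Proof.** If $K(\theta)$ is a single point, Lemma 4.1 gives (A). Otherwise $S_+$ and $S_-$ are disjoint, so their indicators are continuous on $S$.

Let $\pi_n$ be the normalization of $|v|\mu_{x^n}$. Since $D_1(x^n)=0$, we have $\pi_n(S_+)=\pi_n(S_-)=\frac12$. By Lemma 4.1, $K(\theta)$ consists of a point $q_+\in S_+$ and a point $q_-\in S_-$. Apply that lemma to the function equal to $f-f(q_\pm)$ on $S_\pm$. For every tempered $f$ this gives
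$$\int f\,d\pi_n\to\tfrac12f(q_+)+\tfrac12f(q_-) .$$

Taking $f=\pm w$ on $S_\pm$ and using $\langle w\rangle=0$, we get $w(q_+)=w(q_-)$. Hence the two points are not both on the diagonal. If neither is, (B) holds. If exactly one is, then $E_nf=\int f|v|\,d\pi_n\big/\int|v|\,d\pi_n$ tends to the value of $f$ at the other, and (A) holds. □

**Theorem 4.3.** *Suppose $\mu(w\ne0)>0$. If $x^n\in Z$ has a regular direction, then $t(x^n)=0$ for all sufficiently large $n$.*

**Proof.** Suppose not. After passing to a subsequence, $t(x^n)\neq0$ for every $n$, and the same one of (b), (c), (d) in Theorem 3.2 holds for every $n$.

Let $k_n,k'_n,h_n$ be the functions of Theorem 3.3 at $x^n$. We have
$$\min(\rho,\lambda)\le k_n\le1,\qquad \min(\bar\rho,\bar\lambda)\le k'_n\le1,$$
and $P_n$ concentrates near a finite subset of $Q$. So the $h_n$ are uniformly bounded. Also $E_nh_n=0$.

Under either (A) or (B), there is a constant $\gamma$ with $E_n|w-\gamma|\to0$. If (b) holds, dividing (3.7) by $t(x^n)$ gives
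$$1=E_n[wh_n]=E_n[(w-\gamma)h_n]\to0,$$
which is impossible.

Thus (c) or (d) holds. Put $\sigma_n=(E_nw^2)^{1/2}$. This is positive, since $P_n$ is equivalent to $\mu$. We shall prove that
$$E_n[wf]=o(\sigma_n)\quad\text{for every tempered }f. \tag{4.1}$$
Applied to $\ell$ and $\kappa$, this turns (3.8) into the contradiction $4\sigma_n^2=o(\sigma_n^2)$.

Assume (A). Since $v=w+1-2\lambda=2\rho-1-w$ and $\langle w\rangle=0$, either (c) or (d) gives
$$2\delta E_nw=\langle vw\rangle=\pm\langle w^2\rangle .$$
By (3.3), (3.7) and the Cauchy–Schwarz inequality,
$$|E_nw|\le\tfrac14\sigma_n(E_nh_n^2)^{1/2}.$$
The functions $k_n,k'_n$ are uniformly bounded and equicontinuous at $q$, and their values at $q$ are bounded away from zero. Since $P_n$ tends to the point mass at $q$, it follows that $E_nh_n^2\to0$. Therefore $E_nw=o(\sigma_n)$, and
$$|E_n[wf]|\le|f(q)|\,|E_nw|+\sigma_n\big(E_n[(f-f(q))^2]\big)^{1/2}=o(\sigma_n).$$

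Assume (B). The distinct points $q_+$ and $q_-$ have the same coordinate sum, so they differ in both coordinates. In case (c), choose constants $c_0,c_1$ such that $g=fv-c_0-c_1\lambda$ vanishes at both points. In case (d), use $\rho$ in place of $\lambda$. In either case $2\delta E_n[wf]=\langle wg\rangle$, and the Cauchy–Schwarz inequality gives
$$|E_n[wf]|\le\sigma_n\left(\frac{\int g^2\,d\mu_{x^n}}{\int v^2\,d\mu_{x^n}}\right)^{1/2}.$$
Divide the numerator and denominator by $\mu_{x^n}(Q)$. By Lemma 4.1 the numerator then tends to zero. The denominator stays bounded away from zero, because $v(q_\pm)\ne0$. This proves (4.1). □

It remains to find ties to which Theorem 4.3 applies.

**Lemma 4.4.** *There are points $\theta_0,\theta_1\in Q$, possibly equal, such that $\theta_1$ is on the diagonal, every point of the segment $[\theta_0,\theta_1]$ is regular, and some sequence in $Z$ has direction $\theta_0$.*

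**Proof.** If $q\in S$ is off the diagonal, Lemma 4.1 shows that
$$D_1(Rx(q))\text{ has the sign of }v(q)\text{ for all large }R. \tag{4.2}$$

Suppose first that there is a point $q\in S_+\cap S_-$. It is on the diagonal, and it is regular because $K(q)=\{q\}$. Choose off-diagonal points $q^n_\pm\in S_\pm$ tending to $q$. By (4.2), there are $R_n\to\infty$ such that $D_1$ has opposite signs at $R_nx(q_+^n)$ and $R_nx(q_-^n)$. The segment between these states contains a zero $x^n$ of $D_1$. These zeros have direction $q$ and eventually lie in $\Omega$. Take $\theta_0=\theta_1=q$.

Now suppose $S_+\cap S_-=\varnothing$. We claim that only countably many points of $Q$ are irregular. In the coordinates $z=(\log(\rho/\bar\rho),\log(\lambda/\bar\lambda))$,
$$\log L_{x(\theta)}=\theta\cdot z-\log(1+e^{z_1})-\log(1+e^{z_2}).$$
This is strictly concave in $z$, so no three points of $K(\theta)$ are collinear in these coordinates. For irregular $\theta$, the convex hull of $K(\theta)$ therefore has nonempty interior. If $z\in K(\theta)$ and $z'\in K(\theta')$, adding the two maximizing inequalities gives $(\theta-\theta')\cdot(z-z')\ge0$. Hence the interiors belonging to distinct $\theta$ are disjoint, which proves the claim.

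Choose off-diagonal points $q_\pm\in S_\pm$. Both are regular. They are joined in $Q$ by uncountably many arcs that are disjoint except at their ends, so one such arc consists of regular points. By (4.2), for every large $R$ that arc contains a point $\theta_R$ with $Rx(\theta_R)\in Z$. Let $\theta_0$ be a limit point of $\theta_R$ as $R\to\infty$.

If $\theta_0$ is on the diagonal, take $\theta_1=\theta_0$. Otherwise, the uncountably many segments from $\theta_0$ to the diagonal of $Q$ meet only at $\theta_0$, and one of them contains no irregular point. □

## 5. The priors for which myopic play is optimal

A measure on $Q$ is *symmetric* if it is invariant under $(\rho,\lambda)\mapsto(\lambda,\rho)$. For $0<p<1$ let
$$\Gamma_p=\{(\rho,\lambda)\in Q:\rho^p\bar\rho^{\,1-p}=\lambda^p\bar\lambda^{1-p}\}.$$
This set consists of the diagonal and a decreasing curve through $(p,p)$. For $p=\frac12$ the curve is the line $\rho+\lambda=1$. On $\Gamma_p$,
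$$\frac{L_x(\rho,\lambda)}{L_x(\lambda,\rho)}=\Big(\frac\rho\lambda\Big)^{c(x)},\qquad
c(x)=x_1-x_3-\frac{p}{1-p}(x_2-x_4). \tag{5.1}$$

**Theorem 5.1.** *Assume (2.3) and $\mu(w\ne0)>0$. Then $\mu$ is concentrated on some $\Gamma_p$, and the $\sigma$-finite measure $(\rho/\lambda)^s\mu$ is symmetric for some real $s$.*

**Proof.** Take $\theta_0,\theta_1$ from Lemma 4.4, and let $J=\{x(\theta):\theta\in[\theta_0,\theta_1]\}$. Put
$$C=\{x\in(0,\infty)^4:\operatorname{dist}(x/r(x),J)<\varepsilon\},\qquad C'=\{x\in C:r(x)>R\}.$$
The set $C$ is an open convex cone, so $C'+C\subset C'$. For sufficiently small $\varepsilon$ and large $R$, we have $C'\subset\Omega$ and
$$t=0\quad\text{on }Z\cap C'. \tag{5.2}$$
Indeed, if (5.2) failed for all such choices, compactness of $J$ would give a sequence of ties with $t\ne0$ and with direction in $[\theta_0,\theta_1]$. This is excluded by Theorem 4.3.

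Put $e=e_1+e_3$ and $e'=e_2+e_4$. On $Z$ we have $D_1(x+e)=D_1(x+e')=t(x)$ by (3.2). Hence
$$x\in Z\cap C'\quad\Longrightarrow\quad x+e\in Z\ \text{ and }\ x+e'\in Z. \tag{5.3}$$
Since $\theta_1$ is on the diagonal, the point $x(\theta_1)\in C$ is a positive combination of $e$ and $e'$. So $C$ contains linearly independent vectors
$$y=ie+je',\qquad y'=i'e+j'e'$$
with positive integer coefficients.

Let $U$ be the set of $x$ for which the closed ball of radius $\|y\|+\|y'\|$ about $x$ lies in $C'$. This set is open and is carried into itself by translation by $y$ or $y'$. It contains all late terms of a sequence with direction $\theta_0$, so $Z\cap U\neq\varnothing$. Applying (5.3) one step at a time shows that both translations carry $Z\cap U$ into itself. Thus, for $x\in Z\cap U$,
$$\int (L_y)^m(L_{y'})^n\,v\,d\mu_x=D_1(x+my+ny')=0,\qquad m,n=0,1,2,\dots .$$

By the Weierstrass approximation theorem, the image of the finite signed measure $v\mu_x$ under $(L_y,L_{y'}):Q\to[0,1]^2$ is zero. The pair $(L_y,L_{y'})$ continuously determines $\rho\lambda$ and $\bar\rho\bar\lambda$, hence $\rho+\lambda$, and hence $(\max(\rho,\lambda),\min(\rho,\lambda))$. The image of $v\mu_x$ under this last map is therefore zero as well. Since $v$ changes sign under reflection, $|v|\mu_x$ is symmetric. There is no mass on the diagonal, so
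$$\mu_x\text{ is symmetric for every }x\in Z\cap U. \tag{5.4}$$

Fix $x\in Z\cap U$. By (3.1) and the implicit function theorem, there are $a,b>0$ such that
$$x'=x+a(e_1-e_3)+b(e_2-e_4)\in Z\cap U .$$
The density of $\mu_{x'}$ with respect to $\mu_x$ is $(\rho/\lambda)^a(\bar\rho/\bar\lambda)^b$. Both measures are symmetric by (5.4), and reflection replaces this density by its reciprocal. The density thus equals one almost everywhere. This says that $\mu$ is concentrated on $\Gamma_p$ with $p=a/(a+b)$.

Finally, put $s=c(x)/2$. By (5.1), the positive function $L_x\cdot(\rho/\lambda)^{-s}$ is symmetric on $\Gamma_p$. Dividing $\mu_x$ by it shows that $(\rho/\lambda)^s\mu$ is symmetric. □

We now drop assumption (2.3) and state the full result.

**Theorem 5.2.** *Let $\mu$ be any probability measure on the open unit square, let $\mu^\circ$ be its restriction to $\{\rho\ne\lambda\}$, and fix $N\ge3$. Then $\mu$ is $N$-myopic if and only if at least one of the following holds.*

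(i) *$\mu^\circ$ is concentrated on $\{\rho<\lambda\}$.*

(ii) *$\mu^\circ$ is concentrated on $\{\rho>\lambda\}$.*

(iii) *$\mu^\circ$ is concentrated on $\{\rho+\lambda=1\}$.*

(iv) *For some $p\in(0,1)$ and some real $s$, $\mu^\circ$ is concentrated on $\Gamma_p$ and $(\rho/\lambda)^s\mu^\circ$ is symmetric.*

*In each of these cases, every myopic strategy is optimal for every horizon and every member of the conjugate family.*

**Proof.** If $\mu$ is $N$-myopic and (i)–(iii) fail, Theorem 5.1 applies to the normalization of $\mu^\circ$ and gives (iv).

For the converse, cases (i) and (ii) were treated in Section 2. In case (iii), $D_1(x+e_1)=D_1(x+e_4)$ and $D_1(x+e_2)=D_1(x+e_3)$. Since $D_1(x)=D_1(x+e_1)+D_1(x+e_2)$, induction in (2.2) gives $D_n=D_1$ for every $n$.

In case (iv) we use Feldman's theorem [7]: if $a>b$ and the prior is concentrated on $(a,b)$ and $(b,a)$, then for every horizon it is optimal to begin with $\mathscr E_1$ when $(a,b)$ has probability at least $\frac12$, and with $\mathscr E_2$ when it has probability at most $\frac12$.

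Let $\mu^{ab}$ have mass $1$ at $(a,b)$ and mass $(a/b)^{2s}$ at $(b,a)$. Define $D_n^{ab}$ from this measure by (2.1) and (2.2). Condition (iv) gives
$$\mu^\circ=\int_{a>b}\mu^{ab}\,d\mu^\circ(a,b).$$
By (5.1), the ratio of the two masses of $L_x\mu^{ab}$ is $(a/b)^{c(x)-2s}$. Feldman's theorem therefore gives $D_n^{ab}(x)\ge0$ when $c(x)\ge2s$, and $D_n^{ab}(x)\le0$ when $c(x)\le2s$. These signs do not depend on $(a,b)$, so the positive and negative parts in (2.2) commute with integration. By induction,
$$D_n(x)=\int_{a>b}D_n^{ab}(x)\,d\mu^\circ(a,b).$$
If $\mu^\circ\ne0$, then $D_1(x)$ has exactly the sign of $c(x)-2s$, and every myopic choice is optimal. If $\mu^\circ=0$, every strategy is optimal. □

For two points on opposite sides of the diagonal, (iv) holds exactly when they are mirror images. Theorem 4.3 of [9], for points of $Q$, is thus the two-point case of Theorem 5.2.

Each $\Gamma_p$ has area zero. So if a prior on $Q$ charges both sides of the diagonal and has a nonzero absolutely continuous part, it is not $N$-myopic for any $N\ge3$. The theorem also gives a converse to Berry's result [3] on independent two-point priors.

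**Corollary 5.3.** *Let $\rho$ and $\lambda$ be independent under a prior $\mu$ on $Q$, and let $N\ge3$. Then $\mu$ is $N$-myopic if and only if $\rho\le\lambda$ almost surely, or $\rho\ge\lambda$ almost surely, or both marginals are concentrated on one two-point set.*

**Proof.** Under (iii) or (iv), $\psi(\rho)=\psi(\lambda)$ almost surely, where $\psi(u)=u^p\bar u^{\,1-p}$ for some $p\in(0,1)$. Independent random variables that are almost surely equal are constant, and $\psi$ takes each value at most twice. This proves necessity. Conversely, if both marginals are concentrated on $\{a,b\}$ and (i) and (ii) fail, then $\mu^\circ$ consists of positive masses at $(a,b)$ and $(b,a)$, so (iv) holds. □

We close by showing that none of the three restrictions in Theorem 5.2 can simply be omitted.

*The horizon.* By Theorems 3.1 and 4.1 of [9], a prior on two points with equal coordinate sums, on opposite sides of the diagonal, is $2$-myopic. It need not satisfy any of (i)–(iv).

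*Real exponents.* Give $(\frac23,\frac12)$ and $(\frac13,\frac12)$ weights in the ratio $z:1$. By Theorem 3.1 of [9], each $D_n$ changes sign once as $z$ increases. Formula (2.2) gives the roots $1$, $\frac45$ and $\frac{13}{19}$ for $n=1,2,3$. If the prior has $z=\frac35$, integer exponents produce only the ratios $\frac35\cdot2^j$ with $j\in\mathbb Z$, and none of these lies in $[\frac{13}{19},1]$. Myopic play is then optimal for three trials at every integer state, although (i)–(iv) fail. Thus the whole family is needed even for two-point priors.

*The open square.* Put mass $1-\varepsilon$ at $(0,1)$ and mass $\varepsilon$ at $(\frac12,\frac14)$, and take $0^0=1$. Every member of the conjugate family gives the second point probability either one or at most $\varepsilon$. The relative advantages are continuous in that probability and equal $-1$ when it is zero. For fixed $N$ and small $\varepsilon$, myopic play is therefore optimal throughout the family, although (i)–(iv) again fail.
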